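# Limits of Efficient Algorithms for Dynamic Pricing with Reference Price Effect and Fixed Ordering Costs

Claude

*Autonomous unpublished manuscript*

Chen, Hu and Hu (2017) compute optimal prices under reference price effects and propose their algorithms as a building block for joint pricing and inventory planning. We show how far this extension can go when orders carry fixed costs. The joint problem is NP-hard for every fixed nonzero reference price effect, memory factor and price sensitivity. We then study approximation to additive accuracy $\delta$, ignoring factors polynomial in the horizon, the magnitude of the data and $\log(1/\delta)$. Order $\delta^{-1}$ operations always suffice, against $\delta^{-2}$ for the existing heuristic. Order $\delta^{-1/2}$ suffices if the memory factor is zero, if consumers are loss-neutral, or if they are gain-seeking and some optimal plan never sells below cost. Without any complexity assumption, we prove that piecewise polynomial value functions cannot beat these exponents, and neither can linear formulations that are valid for all fixed costs. The $\delta^{-1}$ lower bound holds for all loss-averse consumers with a positive memory factor and any constant positive price sensitivity. The $\delta^{-1/2}$ lower bound holds for every nonzero reference price effect, on instances with zero direct price sensitivity. All hard instances use time-varying costs, market sizes and price bounds.

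*Key words*: dynamic pricing, reference price effects, lot sizing, lower bounds, extended formulations

## 1. Introduction

A retailer that plans its prices must also plan its orders. When demand is deterministic and depends only on the current price, the two decisions are easy to combine. The horizon splits into order cycles, each cycle is priced separately, and a longest path selects the cycles (Wagner and Whitin 1958, Thomas 1970). Reference price effects break this decomposition, because consumers carry the prices of one cycle into the next.

Chen, Hu and Hu (2017), hereafter CHH, study the pricing side of this problem. They give strongly polynomial algorithms for loss-averse consumers under a technical condition and for one gain-seeking case. For other parameters they propose a longest path heuristic, which needs order $\delta^{-2}$ links to guarantee additive accuracy $\delta$. They suggest using their algorithms inside a deterministic joint pricing and inventory model, and they leave algorithms for such models to future research.

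In this paper we add the uncapacitated lot sizing costs to their model and obtain three results.

First, the exact algorithms do not extend unless P = NP. Any nonzero reference price effect makes the joint problem NP-hard, even when the consumer parameters and the price sensitivity are fixed constants (Proposition 3).

Second, the heuristic can be improved (Proposition 4). Its dependence on the accuracy can always be reduced to $\delta^{-1}$. Unless consumers are loss-averse with a positive memory factor, it can be reduced to $\delta^{-1/2}$. For gain-seeking consumers with memory, this requires an optimal plan that never sells below cost. The pure pricing problem of CHH meets that requirement automatically.

Third, and this is our main result, these exponents cannot be improved by either of the two kinds of device that CHH use: explicit piecewise polynomial value functions and longest path networks (Proposition 5). The bound for networks applies to every linear program that takes the fixed costs as objective coefficients. It follows that fixed costs reverse the ranking of the consumer types. Loss aversion is the tractable case of pure pricing, yet under the very condition of CHH its value functions can need almost $\delta^{-1}$ pieces. About $\delta^{-1/2}$ pieces suffice for gain-seeking consumers who are not sold to below cost.

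The closest earlier work is the thesis of Hu (2012), which gives exact algorithms for special cases of the joint problem without fixed costs and a heuristic with an error bound for the general case. Ahn et al. (2007) coordinate pricing and production under a different dependence on past prices. Gimpl-Heersink (2008) and Chen et al. (2016) study the structure of optimal policies under stochastic demand. We know of no earlier lower bound for the deterministic joint problem.

Our proofs borrow several techniques. The quadratic problem in the NP-hardness proof is a half-product problem in the sense of Badics and Boros (1998), with coefficients restricted by the demand model. The bound for linear programs follows the factorization method of Yannakakis (1991), with the unique disjointness matrix of Fiorini et al. (2015) and the approximate version of Braun et al. (2015). Pokutta and Van Vyve (2013) transferred such bounds to knapsack polytopes. To obtain the exact exponent we add a sunflower argument in the style of Razborov (1985), and we enforce consistency by Behrend's sum-of-squares idea, used for subset sums by Abboud et al. (2014, 2022). The algorithms adapt the butterfly scheme (Candès et al. 2009), monotone matrix search (Aggarwal et al. 1987) and sandwich approximation (Rote 1992).

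Section 2 formulates the problem. Section 3 constructs hard instances for loss-averse consumers, and Section 4 does so for arbitrary reference price effects. Section 5 gives the upper and lower bounds for approximation, and Section 6 concludes. Proofs are in the appendix.

## 2. Model

A firm sells one product over $T$ periods at prices $p_t\in[L_t,U_t]$. As in CHH, the reference price starts from a given $r_1$, and
$$r_{t+1}=\alpha r_t+(1-\alpha)p_t,\qquad D_t=b_t-a_tp_t+\eta(r_t-p_t),$$
where $D_t$ is the demand and $\eta(z)=\eta^+\max\{z,0\}+\eta^-\min\{z,0\}$. Consumers are loss-averse, loss-neutral or gain-seeking according as $\eta^-$ is larger than, equal to or smaller than $\eta^+$. We treat $\alpha\in[0,1)$ and $\eta^\pm\ge0$ as fixed rational constants with $(\eta^+,\eta^-)\neq(0,0)$.

An order in period $t$ costs $K_t$ plus $c_t$ per unit, and carrying a unit to the next period costs $h_t$. There is no initial stock and no backlogging. All data are nonnegative rationals, and demand is positive along every feasible price path. We let $B\ge1$ be an upper bound on the data other than $T$ and the $K_t$.

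For given prices it is optimal to order only when stock is zero (Wagner and Whitin 1958). A plan is therefore a price path $p$ and an *order set* $S\ni1$. Let $c_{st}=c_s+h_s+\dots+h_{t-1}$, and let $c_t(S)=c_{st}$ for the last $s\in S$ with $s\le t$. The problem is
$$V^*=\max_{S,p}F(S,p),\qquad F(S,p)=\sum_{t=1}^T\big(p_t-c_t(S)\big)D_t-\sum_{s\in S}K_s.\tag{1}$$
With all costs zero, this is the problem of CHH.

Call period $t$ *free* if $K_t=0$ and $c_t\le c_{st}$ for all $s<t$. Adding a free period to $S$ never lowers $F$, so we may restrict attention to order sets that contain all free periods.

In our hard instances the firm picks one number from each of $k$ lists and is penalized when their sum misses a target. Write $[m]=\{1,\dots,m\}$.

**Definition 1.** A class of instances *encodes sums with power* $\vartheta$ if the following holds for some constant $c$. Given integers $k,\bar v\ge1$, $m\ge2$ and $v_{il}\in[0,\bar v]$ for $i\in[k]$, $l\in[m]$, one can construct in polynomial time

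- an instance in the class with $T\le ckm$ and $B\le c$, in which $r_1$ is a nonconstant affine function of a target $u\in[0,k\bar v]$;
- $km$ distinct *marker* periods $(i,l)$ and order sets $S_{\mathbf j}$, $\mathbf j\in[m]^k$, where $S_{\mathbf j}$ contains marker $(i,l)$ exactly when $l=j_i$;
- a polynomial $C$ of degree at most two and a number $\gamma$ with $2^{-ck}m^{-c}\le\gamma\bar v^{\vartheta}\le1$,

such that for every $u$:

(a) $\displaystyle\max_pF(S_{\mathbf j},p)=C(u)-\gamma\Big|\sum_iv_{ij_i}-u\Big|^{\vartheta}$ for all $\mathbf j$;

(b) if the fixed costs of the markers are changed by at most $\gamma$ in total absolute value, they stay nonnegative and some $S_{\mathbf j}$ is optimal.

## 3. Loss-averse Consumers

In this section $\alpha>0$, $\eta^->\eta^+$, and $a_t=a$ for a fixed rational $a>0$. The condition of CHH then reads $\eta^--\eta^+\le2(1-\alpha)a$. Our construction works whether or not it holds.

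Two obstacles stand in the way of power one. Consumers forget geometrically, so a list of $m$ options spread over $m$ periods could weaken earlier choices by a factor $\alpha^m$. In addition, a price that can move freely would repair a small miss at only quadratic cost.

Loss aversion removes both. In most periods the optimal price will sit at the kink $p_t=r_t$, where it resists perturbation and passes the reference price on unchanged. Each choice will involve only two markdowns, both to a price floor.

### 3.1. A Single Block

Write $p_t=1+x_t$, $r_t=1+y_t$ and $d_t=b_t-a$, and call $\mu_t=1-c_t(S)$ the margin. Before fixed costs, period $t$ earns
$$(\mu_t+x_t)\big(d_t-ax_t+\eta(y_t-x_t)\big).\tag{2}$$

**Lemma 1.** *Let $M=\alpha(1-\alpha)/2$. For every $m\ge2$ one can construct in polynomial time a number $\Gamma$ with $1\le1/\Gamma\le m^{O(1)}$ and a block of $N=O(m)$ periods as follows. Holding costs are zero, $K_1=0$, $1-c_t\in[M,2M]$ and $d_t\in[aM/2,2aM]$. There are $2m$ distinct periods $s_j<t_j$, $j\in[m]$, with fixed costs at least $\Gamma$, such that:*

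*(a) $s_j+\alpha^2t_j$ does not depend on $j$, and $\alpha a(N-t_j)\ge\eta^++1$.*

*(b) If $x_t=y_t=0$ throughout, the order sets $\{1,s_j,t_j\}$ all earn the same profit, and every other order set earns at least $\Gamma$ less.*

*(c) There is $\Lambda\in[\Gamma,\alpha\eta^-]$ such that, for every $j$ and the margins of $\{1,s_j,t_j\}$, the recursion*
$$\lambda_{N+1}=\Lambda,\qquad\lambda_t=\begin{cases}\alpha\lambda_{t+1}+\eta^+\mu_t,&t\in\{s_j,t_j\},\\ \lambda_{t+1}+d_t-a\mu_t,&\text{otherwise},\end{cases}\tag{3}$$
*ends with $\lambda_1=\Lambda$. Moreover, $\sigma_t=d_t-(a+\eta^+)\mu_t+(1-\alpha)\lambda_{t+1}$ is at most $-\Gamma$ for $t\in\{s_j,t_j\}$ and lies in $[\Gamma,(\eta^--\eta^+)\mu_t-\Gamma]$ otherwise.*

Here $\lambda_t$ is the marginal value of the reference price, and $\sigma_t$ is the marginal value of the price just below the kink. Part (c) says that the firm marks down in periods $s_j,t_j$ and charges the reference price otherwise. Part (a) explains why a block has two markdowns. Advancing one while delaying the other preserves the curvature of the profit in the incoming reference price.

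### 3.2. Chaining the Blocks

We put $k$ blocks in sequence and store the numbers $v_{il}$ in the price floors. Small cost corrections then make all choices tie exactly, apart from one kink at the end of the horizon.

**Proposition 1.** *For all fixed $\alpha\in(0,1)$, $\eta^->\eta^+\ge0$ and $a>0$, the instances with $a_t\equiv a$ encode sums with power one.*

## 4. Arbitrary Reference Price Effects

Now let $\alpha$ and $\eta^\pm$ be arbitrary, let $a_t\equiv a\ge0$, and let $\eta_0$ be a nonzero one of $\eta^+,\eta^-$. Price bounds can force every period to be a gain, or every period to be a loss. The prices can then be eliminated. Put
$$\beta=\alpha+\frac{(1-\alpha)\eta_0}{a+\eta_0},\qquad R=\big(\beta^{|s-t|}\big)_{s,t\le T},\qquad Q=(a+\eta_0)\Big[\big(1+\tfrac\alpha\beta\big)I+\big(1-\tfrac\alpha\beta\big)R\Big]^{-1}.$$

**Lemma 2.** *For $T\ge1/(1-\alpha)$ one can construct in polynomial time market sizes and price bounds of size $O(1)$, a vector $d$ with $\eta_0/(4T)\le d_t=O(1)$, and $\zeta_0=\Omega(T^{-3})$ with the following property. If $r_1=1$ and $c_t(S)=t/(2T)+e_t$ with all $|e_t|\le\zeta_0$, then the optimal prices for $S$ exceed these costs, and the profit before fixed costs is*
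$$\text{constant}-d^\top e+\tfrac12e^\top Qe.\tag{4}$$
*If $a=0$ and $r_1=1+y$ with $|y|\le\zeta_0$, the same holds with $e$ replaced by $e-y\mathbf 1$ in (4).*

When $a=0$, the matrix $R$ has rank one, so the orders interact only through the sum of the $e_t$.

**Proposition 2.** *For all fixed $\alpha\in[0,1)$ and $(\eta^+,\eta^-)\ne(0,0)$, the instances with $a_t\equiv0$ encode sums with power two. The optimal prices for each $S_{\mathbf j}$ exceed the unit costs.*

When $a>0$, the interactions decay with distance. We compensate by locking ordering decisions into triples whose effects on other periods almost cancel, and then prescribing what is left.

**Proposition 3.** *For all fixed rational $\alpha\in[0,1)$, $(\eta^+,\eta^-)\ne(0,0)$ and $a\ge0$, problem (1) with $a_t\equiv a$ and binary-encoded data is NP-hard, even if $c_t+h_t\ge c_{t+1}$ for all $t$.*

This includes parameters in both of the regimes that CHH solve exactly.

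## 5. The General Problem: Approximation

Define
$$\kappa=\begin{cases}1,&\alpha>0\text{ and }\eta^->\eta^+,\\ 1/2,&\text{otherwise}.\end{cases}$$
Let $\delta\in(0,1/2)$. The notation $\tilde O$ hides factors polynomial in $T$, $B$ and $\log(1/\delta)$.

**Assumption 1.** *If $\alpha>0$ and $\eta^+>\eta^-$, some optimal plan has $p_t\ge c_t(S)$ for all $t$.*

The *value function* of an instance is $V^*$ as a function of $r_1$. It is the profit-to-go function of backward dynamic programming.

A *$\delta$-accurate linear formulation* consists of a polyhedron $\mathcal P$ and affine functions $\pi,z_1,\dots,z_T$ on it such that
$$\Big|\max_{\xi\in\mathcal P}\Big\{\pi(\xi)-\sum_tK_tz_t(\xi)\Big\}-V^*(K)\Big|\le\delta\quad\text{for all }K\ge0.\tag{5}$$
The formulation may depend arbitrarily on $\delta$ and on all data except $K$. Its *size* is the number of inequalities defining $\mathcal P$; equations are not counted. A longest path problem in an acyclic network with link lengths affine in $K$ has this form, with one inequality per link.

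### 5.1. Algorithms

**Proposition 4.** *(a) Every instance has a $\delta$-accurate linear formulation given by an acyclic network with $\tilde O(\delta^{-1})$ links. In $\tilde O(\delta^{-1})$ arithmetic operations it yields a plan within $\delta$ of optimal.*

*(b) Under Assumption 1, such a plan can be found in $\tilde O(\delta^{-\kappa})$ arithmetic operations.*

*(c) On any interval of values $r_1\in[0,B]$ for which Assumption 1 holds, the value function is within $\delta$ of a piecewise quadratic function with $\tilde O(\delta^{-\kappa})$ pieces.*

### 5.2. Lower Bounds

**Proposition 5.** *Fix $\alpha\in[0,1)$, $(\eta^+,\eta^-)\ne(0,0)$, a degree $D\ge2$ and $\varepsilon>0$. Each of the following holds for a sequence of instances and accuracies $\delta\to0$ with $B=O(1)$ and $T\le\delta^{-\varepsilon}$.*

*(a) Every piecewise polynomial of degree at most $D$ that is within $\delta$ of the value function has at least $\delta^{-\kappa+\varepsilon}$ pieces, on an interval where Assumption 1 holds.*

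*(b) Every $\delta$-accurate linear formulation has size at least $\delta^{-\kappa+\varepsilon}$.*

*If $\kappa=1$, the instances have $a_t\equiv a$ for any prescribed rational $a>0$. If $\kappa=1/2$, they have $a_t\equiv0$.*

Since $T\le\delta^{-\varepsilon}$, no polynomial factor in the horizon can make up for a smaller exponent. Thus $\kappa$ is the exact exponent for value functions under Assumption 1. For loss-averse consumers with memory, it is also the exact exponent for networks and linear formulations.

The constructions also bear on unrestricted algorithms. Split a Subset Sum instance with $n$ items of total $\bar v$ into groups of $\lceil\log_2n\rceil$ items, and list the subset sums of each group. By Definition 1, accuracy $\gamma/3$ decides the instance. An algorithm with exponent below $\kappa$ would therefore solve Subset Sum in time $\bar v^{1-\Omega(1)}2^{O(n/\log n)}$. Abboud et al. (2022) excluded this under the Strong Exponential Time Hypothesis. In view of the recent disproofs of the Exponential Time Hypothesis (see MIT Hardness Group et al. 2026), we record the reduction and draw no lower bound from it.

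## 6. Conclusion

Pricing with reference effects and lot sizing become NP-hard when combined, even for parameters at which each is easy alone. Approximation remains possible, and we have identified the best exponent available to piecewise polynomial value functions, with loss-averse consumers as the harder case.

Three questions remain. For $\kappa=1/2$, we place the exponent of linear formulations only between $1/2$ and $1$. For the same consumers, a price sensitivity bounded away from zero may allow an exponent below $1/2$. Finally, our instances use time-varying costs and price bounds, and we have not settled the case in which only the market size varies.

## Appendix

Constants may depend on $\alpha,\eta^\pm$ and $a$. In the proofs of Lemma 1 and Propositions 1 and 2, $O^*(w)$ denotes a quantity bounded in absolute value by $w$ times a fixed polynomial in $km$ (in $m$ alone for Lemma 1). A *small* parameter is the reciprocal of a sufficiently large such polynomial, chosen after the preceding parameters.

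### Proof of Lemma 1

*Step 1: periods and costs.* Write $\alpha^2=n_1/n_2$ with positive integers $n_1<n_2$. Set
$$s_j=2+n_1(m-j),\qquad t_j=s_1+n_2j,\qquad N=2t_m+\lceil(\eta^++1)/(\alpha a)\rceil.$$
This gives (a), and $1<s_m<\dots<s_1<t_1<\dots<t_m<N$. Call these $2m$ periods *candidates*.

For small $\xi$, put $\rho_j=1+\xi j\le2$ and define $\rho'_j$ by
$$\rho_j(t_j-s_j)+\rho'_j(N+1-t_j)=6N.\tag{6}$$
Then $6\le\rho_j'\le12$. Subtracting consecutive equations gives
$$(\rho'_{j+1}-\rho'_j)(N+1-t_{j+1})=n_2\rho'_j-(n_1+n_2)\rho_{j+1}-\xi(t_j-s_j)\ge1,$$
so $\rho'_{j+1}-\rho'_j\ge1/N$.

For small $\epsilon$, let $1-c_t$ equal $M+\epsilon\rho_j$ at $s_j$, $M+\epsilon\rho'_j$ at $t_j$, and $M$ elsewhere. Under $\{1,s_j,t_j\}$ the margin is $\mu_t=M+\epsilon g^j_t$, where $g^j_t$ equals $0$ before $s_j$, $\rho_j$ on $[s_j,t_j)$, and $\rho'_j$ from $t_j$ on. By (6), $\sum_tg^j_t=6N$ for every $j$.

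*Step 2: demands.* Let
$$\psi^j_t=(\alpha a+\eta^+)g^j_t+(1-\alpha)a\sum_{s\ge t}g^j_s,\qquad\iota=\min\{1,\ \alpha a/N,\ (1-\alpha)a/2\}.$$
We claim that $\psi^j_t-\psi^l_t\ge\iota$ for $t\in\{s_j,t_j\}$ and $l\ne j$. There are four cases.

- If $t=s_j$ and $l<j$, both tail sums equal $6N$, while $g^j_t\ge1$ and $g^l_t=0$.
- If $t=s_j$ and $l>j$, the tail sum for $l$ is at most $6N-1$, and $g^l_t-g^j_t\le\xi m$ with $\xi$ small.
- If $t=t_j$ and $l<j$, then $g^j_s-g^l_s\ge1/N$ for all $s\ge t$.
- If $t=t_j$ and $l>j$, then $g^j_t-g^l_t\ge4$. Also $g^l_s\ge g^j_s$ for $s<t$, so the tail sum for $l$ is the smaller one.

Let $\Psi_t=\max_l\psi^l_t$ at candidates and $\Psi_t=1+\max_l\psi^l_t$ elsewhere. Since $\alpha^N\ne1$, the system
$$E_t-\alpha E_{t+1}=\Psi_t\quad(t\le N),\qquad E_1=E_{N+1}+6aN$$
has a unique solution, and that solution is $O^*(1)$. Define provisionally
$$d_t=aM+\epsilon(E_t-E_{t+1}),\qquad\lambda_t=\frac{M\eta^+}{1-\alpha}+\epsilon\Big(E_t-a\sum_{s\ge t}g^j_s\Big).$$
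Then $\lambda_t-\lambda_{t+1}=d_t-a\mu_t$ for all $t$, and $\lambda_1=\lambda_{N+1}=:\Lambda_0$ does not depend on $j$. Moreover,
$$\sigma_t=\lambda_t-\alpha\lambda_{t+1}-\eta^+\mu_t=\epsilon(\Psi_t-\psi^j_t).$$
This is zero at $s_j$ and $t_j$, so (3) holds with $\Lambda_0$. Elsewhere it is at least $\epsilon\iota$ and is $O^*(\epsilon)$. Summing $\lambda_t-\alpha\lambda_{t+1}\ge\sigma_t$ with weights $\alpha^{t-1}$, and using $\sigma_1\ge\epsilon$, gives $\Lambda_0\ge\epsilon$. Also $\Lambda_0=\alpha\eta^+/2+O^*(\epsilon)\le\alpha\eta^-$.

Now let $\tau=\epsilon\iota/3$ and $\Lambda=\Lambda_0-\tau$, and lower $d_1$ by $(1-\alpha^2)\tau$. In (3), $\lambda_t$ falls by $\tau$ for $t>t_j$, by $\alpha\tau$ for $s_j<t\le t_j$, by $\alpha^2\tau$ for $1<t\le s_j$, and by $\tau$ for $t=1$. Hence $\lambda_1=\Lambda$. At $s_j$ and $t_j$ we now have $\sigma_t\le-\alpha(1-\alpha)\tau$, and elsewhere $\tau\le\sigma_t=O^*(\epsilon)$. This proves (c) for small $\Gamma$. The ranges for $c_t$ and $d_t$ hold because $\epsilon$ is small.

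*Step 3: fixed costs.* Let $\underline d=aM/2$, $d[s,t)=d_s+\dots+d_{t-1}$, $X_l=d[t_1,t_l)$ and $Y_j=X_1+\dots+X_j-X_j/2$. Set
$$K_{s_j}=\epsilon\big(\rho_j\,d[s_j,t_1)+\xi Y_j-\underline d/2\big),$$
$$K_{t_l}=\epsilon\big((\rho'_l-1)\,d[t_l,N+1)+\xi(lX_l-Y_l)-\underline d/2\big).$$
These are at least $\epsilon\underline d/2$. Give every other period after the first a fixed cost of 1. Such a period has the highest unit cost, so deleting it from an order set gains at least 1.

At $x=y=0$, the gain of $\{1,s_j,t_l\}$ over $\{1\}$, divided by $\epsilon$, is
$$d[t_1,N+1)+\underline d+\xi\big[(jX_l-Y_j)-(lX_l-Y_l)\big].$$
Raising $j$ by one changes the bracket by $X_l-(X_j+X_{j+1})/2$. So the bracket is zero for $j=l$ and at most $-\underline d/2$ otherwise.

For a general set of candidates, consider the same scaled gain up to an error $O^*(\xi)$. The first candidate order raises the scaled margin by 1 for the rest of the block. An order at $t_l$ adds a further $\rho'_l-1$ in the periods it supplies. The gain is therefore at most $d[t_1,N+1)$ plus two contributions.

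- Among the orders $s_j$, the earliest contributes $\underline d/2$ net of its fixed cost, and each other one contributes at most $-\underline d/2$.
- Among the orders $t_l$, the latest contributes $\underline d/2$. Each other one fails to supply period $N$ and contributes at most $-5\underline d+\underline d/2$.

Unless there is exactly one order of each kind, the gain is thus at most $d[t_1,N+1)+\underline d/2+O^*(\xi)$. The error bound uses only $d_t\le2aM$, so $\xi$ can be chosen before $\epsilon$. This proves (b) for small $\Gamma$. ∎

### Proof of Proposition 1

*Step 1: the instance.* Concatenate $k$ blocks from Lemma 1 and add two periods with $d_t=1$ and $K_t=0$, so that $T=kN+2$. Put holding cost 2 at the end of each block and in period $T-1$. The first period of each block and the last two periods will then be free. Marker $(i,l)$ is period $t_l$ of block $i$. The set $S_{\mathbf j}$ consists of the free periods and the periods $s_{j_i},t_{j_i}$ of each block $i$.

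For small $w$, put $\Delta=w/(k+1)$ and $\zeta=\alpha^2\Delta/(k\bar v)$. In block $i$ require $x_t\in[\ell_t,w]$, where
$$\ell_{s_l}=-i\Delta,\qquad\ell_{t_l}=-i\Delta-\zeta\alpha^{2i}v_{il},\qquad\ell_t=-w\ \text{ otherwise}.$$
Let $y_1=(1-\alpha)\zeta u$. Fix the last two prices at
$$x_{T-1}=\theta:=-(1-\alpha^2)\Delta\sum_{i=1}^ki\alpha^{2(k-i)},\qquad x_T=w.$$
All feasible $x_t$ and $y_t$ lie in $[-w,w]$, so demand is positive.

Choose the last two unit costs so that price minus cost equals
$$\chi=\frac{\Gamma}{2+\eta^++\eta^-}\quad\text{and}\quad\frac{\Lambda-\chi(\eta^++\eta^-)/2}{\alpha\eta^-}\in(0,1],$$
respectively. Period $T$ is never a gain. As a function of $y=y_{T-1}$, the last two periods therefore earn
$$\text{constant}+\Lambda y-\chi'|y-\theta|,\qquad\chi'=\chi(\eta^--\eta^+)/2\le\Gamma/2.\tag{7}$$

*Step 2: a pricing rule.* Under $S_{\mathbf j}$, charge $x_t=\ell_t$ in periods $s_{j_i},t_{j_i}$ of block $i$, and $x_t=y_t$ in its other periods. If block $i$ starts with $y\ge-(i-1)\Delta$, then $y\ge-i\Delta+\alpha\Delta$ after its first markdown and $y\ge-i\Delta$ after its second. By induction the rule is feasible and both markdowns are gains.

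Block $i$ maps $y$ to $\alpha^2y-(1-\alpha^2)i\Delta-(1-\alpha)\zeta\alpha^{2i}v_{ij_i}$. Hence
$$y_{T-1}-\theta=(1-\alpha)\zeta\alpha^{2k}\Big(u-\sum_iv_{ij_i}\Big).\tag{8}$$

*Step 3: exact ties.* We adjust the costs backward over the blocks, starting from $H_{k+1}(y)=\Lambda y$. Suppose $H_{i+1}(y)=\Lambda y-q_{i+1}y^2$ with $0\le q_{i+1}\le aN(k-i)$. For choice $j$ in block $i$, let $J_{N+1}=H_{i+1}$ and
$$J_t(y)=\begin{cases}(\mu_t+\ell_t)\big(d_t-a\ell_t+\eta^+(y-\ell_t)\big)+J_{t+1}\big(\alpha y+(1-\alpha)\ell_t\big),&t\in\{s_j,t_j\},\\ (\mu_t+y)(d_t-ay)+J_{t+1}(y),&\text{otherwise}.\end{cases}$$
The coefficient of $-y^2$ in $J_1$ is
$$q_i=a\big[(s_j-1)+\alpha^2(t_j-s_j-1)+\alpha^4(N-t_j)\big]+\alpha^4q_{i+1}.$$
By Lemma 1(a), it does not depend on $j$.

If both floors were zero, the derivatives $J_t'(0)$ would obey (3). Hence $J'_t(0)=\lambda_t+O^*(w)$. The derivative $J_1'(0)$ is affine in the margin of the order at $t_j$. Its coefficient is $\alpha\big(\eta^+-\alpha a(N-t_j)\big)\le-\alpha$. So a change of $O^*(w)$ in $c_{t_j}$ makes $J_1'(0)=\Lambda$ exactly.

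Let $G$ be the common profit in Lemma 1(b). A further change of $O^*(w)$ in $K_{t_j}$ gives
$$J_1(y)-K_{s_j}-K_{t_j}=G+H_i(y),\qquad H_i(y)=\Lambda y-q_iy^2.$$
Period $t_j$ is used only by choice $j$, so these adjustments do not conflict. Their size does not compound over the blocks, since every $H_i$ has linear coefficient exactly $\Lambda$ and $q_i\le aT$.

By (7) and (8), the rule earns
$$C(u)-\gamma\Big|\sum_iv_{ij_i}-u\Big|,\qquad\gamma=\chi'(1-\alpha)\zeta\alpha^{2k},$$
where $C(u)$ is $H_1(y_1)$ plus a constant. This $\gamma$ has the size required in Definition 1.

*Step 4: the rule is optimal.* Fix $\mathbf j$. For $t\le T-1$, define $W_t(y)$ by running the recursion of Step 3 through all remaining blocks, with terminal function (7). Up to a constant, $W_t$ is the corresponding $J_t$ minus $\chi'$ times the absolute value of an affine function with slope in $(0,1]$. Its slopes on $[-w,w]$ are thus within $\chi'+O^*(w)$ of $\lambda_t$.

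For $t\le kN$ and $y\in[-w,w]$, let $\phi(x)$ be the sum of (2) and $W_{t+1}(\alpha y+(1-\alpha)x)$. Up to an error $\chi'+O^*(w)<\Gamma$, the slope of $\phi$ is $\sigma_t$ for $x<y$ and $\sigma_t-(\eta^--\eta^+)\mu_t$ for $x>y$. Lemma 1(c) now gives two cases.

- Outside the markdown periods, $\phi$ peaks at $x=y$, where it equals $W_t(y)$.
- In a markdown period, $\phi$ decreases, so $\phi(x)\le\phi(\ell_t)\le W_t(y)$ for feasible $x$. The last inequality uses $\eta(z)\le\eta^+z$ and $\mu_t+\ell_t>0$.

By backward induction, no feasible path earns more than $W_1(y_1)$ before fixed costs. The rule attains this value, which proves Definition 1(a).

Finally, take any order set containing the free periods. Its profit in the blocks is within $O^*(w)$ of the value at $x=y=0$ with unadjusted costs, and (7) varies by $O(w)$. By Lemma 1(b), every such set other than the $S_{\mathbf j}$ loses at least $\Gamma/2>\gamma$. The markers' fixed costs also exceed $\Gamma/2$. This proves Definition 1(b). ∎

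### Proof of Lemma 2

Let $\bar p_t=1+t/(4T)$ if $\eta_0$ was chosen as $\eta^-$, and $\bar p_t=1-t/(4T)$ otherwise. Allow $p=\bar p+x$ with $|x_t|\le w:=\eta_0/(8T(a+2\eta_0))$. For $|r_1-1|\le w$, the sequence $r_1,p_1,\dots,p_T$ is monotone, so only the slope $\eta_0$ of $\eta$ is used.

For $r_1=1$, the demand vector is $d-Ax$, where $d$ is the demand at $\bar p$. With $Z$ the lower shift matrix,
$$A=(a+\eta_0)I-\eta_0(1-\alpha)Z(I-\alpha Z)^{-1}=(a+\eta_0)(I-\beta Z)(I-\alpha Z)^{-1}.$$
Let $\bar\mu_t=\bar p_t-t/(2T)$, and choose the $b_t$ so that $d=A^\top\bar\mu$. The $\bar\mu_t$ are at least $1/4$ and fall by at least $1/(4T)$ per period. Summation by parts gives
$$d_t\ge\eta_0\Big[\sum_{i=0}^{T-t-1}\alpha^i(\bar\mu_{t+i}-\bar\mu_{t+i+1})+\alpha^{T-t}\bar\mu_T\Big]\ge\frac{\eta_0}{4T(1-\alpha)}.$$
Along $\bar p$ we have $|r_t-\bar p_t|\le1/(4T(1-\alpha))$, so $b_t\ge0$. Demand differs from $d_t$ by at most $(a+2\eta_0)w<d_t$, so it is positive.

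Since $d=A^\top\bar\mu$, the profit before fixed costs is
$$(\bar\mu+x-e)^\top(d-Ax)=\bar\mu^\top d-d^\top e+e^\top Ax-x^\top Ax.$$
From $(a+\eta_0)A^{-1}=I+(\beta-\alpha)\sum_{i\ge1}\beta^{i-1}Z^i$ we get $A^{-1}+A^{-\top}=Q^{-1}$. Hence $x^\top Ax=\frac12(Ax)^\top Q^{-1}(Ax)$.

The matrix $R$ is positive semidefinite, so $0\prec Q\preceq(a+\eta_0)I$. The unconstrained maximizer is therefore $x=A^{-1}Qe$, with value (4) and $\|x\|_\infty\le T^2\|e\|_\infty$. With $\zeta_0=w/(3T^2)$ it is feasible and its prices exceed the costs.

If $a=0$, adding $y$ to $r_1$ and to all prices leaves demand unchanged and replaces $e$ by $e-y\mathbf 1$. The resulting maximizer has $\|x\|_\infty\le\zeta_0+2T^2\zeta_0\le w$, so it is again feasible. ∎

In the next two proofs we use
$$c_t=t/(2T)+c'_t,\qquad h_t=1/(2T)+h'_t.$$
Then $e_t=c'_s+h'_s+\dots+h'_{t-1}$, where $s$ supplies period $t$. If $T<1/(1-\alpha)$, we append free periods with $c'_t=0$.

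### Proof of Proposition 2

For $a=0$ we have $\beta=1$ and
$$Q=q_0(I-\varrho\mathbf 1\mathbf 1^\top),\qquad q_0=\frac{\eta_0}{1+\alpha},\qquad\varrho=\frac{1-\alpha}{1+\alpha+(1-\alpha)T}.$$
By Lemma 2, the profit before fixed costs is a quadratic in $y$ alone plus
$$-d^\top e+\frac{q_0}2\|e\|^2-\frac{q_0\varrho}2\Big(\sum_te_t+\frac{1+\alpha}{1-\alpha}\,y\Big)^2.\tag{9}$$

Use $k$ blocks, each consisting of a period with $c'=K=0$ followed by $m$ markers. Put $h'=1$ at the end of each block and $h'=0$ elsewhere, so the first period of each block is free. For small $\zeta$, give marker $(i,l)$ the value
$$c'=-\zeta\,\frac{1+v_{il}/\bar v}{m+1-l}.$$
Let $e^{il}$ be the part of $e$ in block $i$ when $(i,l)$ is the only marker used there. Its entries sum to $-\zeta(1+v_{il}/\bar v)$. With $\Gamma=\zeta\min_td_t/(2m)$, set
$$K_{(i,l)}=-d^\top e^{il}+\frac{q_0}2\|e^{il}\|^2-\Gamma\ \ge\ \Gamma,\qquad y=\zeta\,\frac{1-\alpha}{1+\alpha}\Big(k+\frac u{\bar v}\Big).$$
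Let $S_{\mathbf j}$ consist of the free periods and the markers $(i,j_i)$. Then (9) gives Definition 1(a) with $\vartheta=2$ and $\gamma=q_0\varrho\zeta^2/(2\bar v^2)$.

For (b), consider order sets containing the free periods, and ignore the quadratic terms, which are $O^*(\zeta^2)$. The last marker used in a block contributes $\Gamma$ net of its fixed cost. Every earlier one fails to supply the last period of the block and contributes at most $-\Gamma$. So a block contributes $\Gamma$ if it uses exactly one marker, and at most zero otherwise. For small $\zeta$, this gap exceeds the quadratic terms and $\gamma$ together. ∎

### Proof of Proposition 3

We reduce from Partition: given positive integers $v_1,\dots,v_n$, decide whether $\sum_iz_iv_i=0$ for some signs $z_i$.

Take $c'\equiv0$, and make the odd periods free by giving them zero fixed cost. Let $w\ge0$ be a vector supported on the even periods. For even $t$, put $h'_{t-1}=2\zeta w_t$, $h'_t=0$ and
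$$K_t=2\zeta w_t\big(d_t-\zeta(Qw)_t\big).$$
Choose $\zeta>0$ of polynomial bit length so that $K\ge0$ and Lemma 2 applies. Note that $c_t+h_t\ge c_{t+1}$.

We have $e=\zeta(w+f)$, where $f_t=-w_t$ if period $t$ orders and $f_t=w_t$ otherwise. The fixed costs cancel the terms of (4) that are linear in $f$. Problem (1) therefore amounts to maximizing $f^\top Qf$ over $f_t=\pm w_t$. If $a=0$, this means minimizing $(\sum_tf_t)^2$, and taking $w_{2i}=v_i$ finishes the proof.

Let $a>0$, so that $\alpha<\beta<1$. Then $R^{-1}$ is tridiagonal with negative entries next to the diagonal. For $\sigma,\tau>0$,
$$(\sigma I+\tau R)^{-1}=\sigma^{-1}I-\sigma^{-2}G,\qquad G=(\sigma^{-1}I+\tau^{-1}R^{-1})^{-1}.$$
Take $\sigma=1+\alpha/\beta$ and $\tau=1-\alpha/\beta$. Since $\|f\|$ is constant, the task is to minimize $f^\top Gf$.

The inverse of a positive definite tridiagonal matrix with negative entries next to the diagonal has the form $G_{st}=u_su_t\theta_{\min\{s,t\}}$ with $u_t,\theta_t>0$ (Gantmacher and Krein 2002). We may take the rational values $u_t=G_{1t}$ and $\theta_t=G_{tt}/u_t^2$. Positivity of the $2\times2$ principal minors shows that $\theta_t$ is strictly increasing.

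Support $w$ on $3n$ even periods and relabel them $1,\dots,3n$. Put $\varphi_t=u_tf_t$, $\theta_0=0$, $\omega_t=\theta_t-\theta_{t-1}$ and $\Phi_t=\sum_{s\ge t}\varphi_s$. Then
$$f^\top Gf=\mathcal E(\varphi):=\sum_{s,t}\varphi_s\varphi_t\,\theta_{\min\{s,t\}}=\sum_t\omega_t\Phi_t^2.$$
We may prescribe the $|\varphi_t|$, and the firm chooses the signs. On the triple $(3i-2,3i-1,3i)$ define
$$g^i=\big(\omega_{3i-1}^{-1},\ -\omega_{3i-1}^{-1}-\omega_{3i}^{-1},\ \omega_{3i}^{-1}\big),\qquad\text{so that}\quad\sum_tg^i_t=\sum_t\theta_tg^i_t=0.$$

First prescribe $|\varphi_t|=|g^i_t|$. Call a sign pattern *aligned* if on each triple it agrees with that of $g^i$ or $-g^i$. By the Cauchy–Schwarz inequality, every pattern satisfies
$$\omega_{3i-1}\Phi_{3i-1}^2+\omega_{3i}\Phi_{3i}^2\ge\omega_{3i-1}^{-1}+\omega_{3i}^{-1}.$$
Aligned patterns attain equality and have $\Phi_{3i-2}=0$ for all $i$. In any other pattern, some triple has a sum of absolute value at least $2/\max_t\omega_t$. Then $|\Phi_{3i-2}|\ge1/\max_t\omega_t$ for some $i$. So $\mathcal E$ is larger by at least $\Gamma=\min_t\omega_t/\max_t\omega_t^2$.

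Next let $\tilde g^i$ be the vector supported on the first two indices of triple $i$ with $\sum_t\tilde g^i_t=\sum_t\theta_t\tilde g^i_t=1$. Replace $g^i$ by $\hat g^i=g^i+\xi v_i\tilde g^i$. For a suitable $\xi>0$ of polynomial bit length, no entry changes sign and $\mathcal E$ moves by less than $\Gamma/2$ for every pattern. The minimizer is thus still aligned, say $\varphi=\sum_iz_i\hat g^i$. For such a vector,
$$\mathcal E(\varphi)=\sum_i\mathcal E(\hat g^i)+2\sum_{i<l}z_iz_l\Big(\sum_t\theta_t\hat g^i_t\Big)\Big(\sum_t\hat g^l_t\Big)=\text{constant}+\xi^2\Big(\sum_iz_iv_i\Big)^2.$$
All constants are computable in polynomial time, so $V^*$ decides Partition. ∎

### Proof of Proposition 4

*Part (a).* Take a grid of step $\Delta$ that contains $r_1$ and covers $[0,B]$. Let its size $n=O(B/\Delta)$ be a power of two. For period $t$ supplied from $s$, link grid points $r$ and $q$ whenever $p=(q-\alpha r)/(1-\alpha)$ is within $\Delta/(1-\alpha)$ of $[L_t,U_t]$. The link has length $(p-c_{st})D_t$. Between periods, a path either keeps its supplier or switches to $t+1$ at length $-K_{t+1}$. An initial link has length $-K_1$.

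Rounding the reference prices turns any plan into a path. Clipping the prices to their bounds turns any path into a plan. Both operations move prices by $O(\Delta)$, and hence $F$ by $\tilde O(\Delta)$, uniformly in $K$. So far this is essentially the heuristic of CHH, with order $n^2$ links for each $(s,t)$.

To reduce the number of links, treat $q\le r$ and $q\ge r$ separately. In each case the linked pairs are the grid points of a region bounded by three lines, and the length has the form $f(r)+g(q)+\sigma rq$ with $\sigma=O(B)$. Partition these pairs into maximal dyadic squares. The parent of such a square meets one of the three lines, so there are $O(n/2^\nu)$ squares with $2^\nu$ points per side.

Within one square, index $r$ and $q$ by $\nu$-bit integers $i=\sum_li_l2^l$ and $j=\sum_lj_l2^l$. The length is a function of $i$, plus a function of $j$, plus $\sigma\Delta^2ij$. Put the first two terms on entry and exit links, and join those links by layers $l=0,\dots,\nu$.

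A node of layer $l$ records the bits of $i$ in positions at least $l$ and the bits of $j$ in positions at least $\nu-l$. A link to the next layer forgets $i_l$, chooses $j_{\nu-l-1}$, and has length
$$\sigma\Delta^2\,i_l2^l\sum_{l'\ge\nu-l}j_{l'}2^{l'}.$$
Each pair $(i,j)$ has exactly one path through the layers. Its length differs from $\sigma\Delta^2ij$ by at most $\sigma\Delta^2\nu2^\nu=O(B^2\Delta\log n)$.

The squares together use $O(n\log^2n)$ links for each $(s,t)$. A suitable $\Delta$ with $1/\Delta=\tilde O(1/\delta)$ proves (a), and also (b) for $\kappa=1$.

*Part (b), $\alpha=0$.* Restrict prices to a grid of step $\Delta$, enlarged by $r_1$ and all $L_t,U_t$. Draw one uniform $\xi\in[0,1]$. Round an optimal price lying between neighboring grid points $g<g'$ upward exactly when $\xi<(p_t-g)/(g'-g)$.

This rounding is monotone and unbiased, and it fixes grid points. It therefore preserves the price bounds and the weak sign of every $r_t-p_t$. The profit is given by the same quadratic polynomial before and after rounding, so the expected loss is $O(TB\Delta^2)$. A grid of $n=\tilde O(\delta^{-1/2})$ points suffices.

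In the Bellman equation, treat $p\le r$ and $p\ge r$ separately. In each case the objective is supermodular in $(r,p)$, and the feasible prices form an interval whose endpoints are nondecreasing in $r$. The largest maximizer is thus nondecreasing in $r$. Solving the median row and recursing computes all rows in $O(n\log n)$ operations for each $(s,t)$.

*Part (b), $\alpha>0$ and $\eta^+\ge\eta^-$.* If $\eta^+>\eta^-$, also require $p_t\ge c_{st}$, which loses nothing by Assumption 1. The profit of a period is then the larger of the two expressions obtained by giving $\eta$ the constant slope $\eta^+$ or $\eta^-$.

For each $(s,t)$ we keep a list of affine functions of $r_t$. Each is attached to a plan for periods $t,\dots,T$ and bounds its profit from below. The lists for period $T+1$ contain only the zero function. Fix the supplier of period $t+1$ and a slope $\eta_0\in\{\eta^+,\eta^-\}$. Apart from a possible fixed cost, we must approximate
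$$f(r)=\max\Big\{(p-c_{st})\big(b_t-a_tp+\eta_0(r-p)\big)+\lambda\big(\alpha r+(1-\alpha)p\big)+\mu\Big\},$$
where the maximum is over admissible $p$ and lines $\lambda q+\mu$ in the next list. Options with no admissible price or line are discarded.

The function $f$ is convex, with slopes bounded by some $\Lambda$ polynomial in $T$ and $B$. Given $r$ and a line, the best $p$ takes $O(1)$ operations. The expression is supermodular in $(r,p,\lambda)$, so the largest optimal $\lambda$ is nondecreasing in $r$.

Bisect $[0,B]$, recording a maximizing affine function at every endpoint. Split an interval whenever its length times the difference of its two recorded slopes exceeds $\delta/T$. On an interval that is not split, convexity shows that either recorded function is within $\delta/T$ of $f$.

At depth $i$, at most $\min\{2^i,\,2\Lambda BT/(2^i\delta)\}$ intervals are split. Hence the depth is logarithmic and $O(\sqrt{\Lambda BT/\delta})$ functions are recorded. By monotonicity, each depth needs one pass through the next list, sorted by slope, plus $O(1)$ operations per interval. The new list is the union over at most four options. The errors add up to at most $\delta$ over the horizon.

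*Part (c).* The value function is Lipschitz with a constant polynomial in $T$ and $B$, which settles $\kappa=1$. For $\alpha>0$ and $\eta^+\ge\eta^-$, use the upper envelope of the first list above.

For $\alpha=0$, take $r_1\notin\{L_t,U_t:t\le T\}$ and an optimal plan. Shift $r_1$ slightly, together with the initial run of prices equal to $r_1$. The plan stays feasible, and its profit is quadratic in the shift, with second derivative at least $-2TB$. Thus the continuous function $V^*(r_1)+TBr_1^2$ has a local supporting line from below at every such point. It is therefore convex on each of at most $2T+1$ intervals, and the bisection bound applies on each. ∎

### Proof of Proposition 5

Use Proposition 1 if $\kappa=1$ and Proposition 2 otherwise, so that $\vartheta=1/\kappa$.

*Part (a).* Take $v_{il}=(l-1)m^{i-1}$ and $\bar v=m^k$. The attainable sums are $0,\dots,m^k-1$, so
$$V^*=C(u)-\gamma\operatorname{dist}(u,\mathbb Z)^\vartheta\quad\text{on }[0,m^k-1].$$
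Let $\delta=\gamma/9$, and let $g$ be one polynomial piece of an approximation, written in the variable $u$. On that piece, $C-g-\gamma/8$ is negative at the integers and positive midway between them. The piece therefore covers at most $D+1$ of these $2m^k-1$ points, and at least $m^k/(D+1)$ pieces are needed.

We have $m^{k/\kappa}\le1/\delta\le9\cdot2^{ck}m^{k/\kappa+c}$ and $T\le ckm$. Fixing $k$ large and letting $m\to\infty$ proves (a).

*Part (b), Step 1: the lists.* Fix an integer $\nu\ge3$ and let $q\to\infty$. Use $k=\binom\nu2$ lists, one for each pair $\{i,l\}\subset[\nu]$. The list for $\{i,l\}$ has $m=q^2$ options $(x_{il},x_{li})\in[q]^2$. For each $i$, designate one of the $x_{il}$ as $x_i$, and consider the equations
$$\sum_{l\ne i}x_{il}-(\nu-1)x_i=0\quad(i\in[\nu]),\qquad\sum_i\sum_{l\ne i}x_{il}^2-(\nu-1)\sum_ix_i^2=0.$$
Together they give $\sum_{i\ne l}(x_{il}-x_i)^2=0$. So they hold exactly when $x_{il}=x_i$ for all $i\ne l$. Call such a choice *consistent*, and identify it with $x\in[q]^\nu$.

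Add the left sides with weights $1,\omega,\dots,\omega^\nu$, where $\omega=2\nu q$ and the quadratic equation comes last. Each linear left side is smaller than $\omega$ in absolute value, so the sum vanishes only if all its terms do. The sum is additive over the lists. Adding a constant to each list gives integers in $[0,\bar v]$, with $q^\nu\le\bar v=O_\nu(q^{\nu+2})$, and an integer target $u$ that exactly the consistent choices attain. Apply Definition 1 and write $C=C(u)$.

*Step 2: a family of fixed costs.* View $x$ as the set $\{(i,x_i):i\in[\nu]\}$. Let $\gamma'=\gamma/(4km)$. For $X\subseteq[\nu]\times[q]$, obtain $K^X$ by adding
$$\gamma'\Big(2II'-\frac{I+I'}{\nu-1}\Big)$$
to the fixed cost of the marker of option $(x_{il},x_{li})$. Here $I$ and $I'$ indicate whether $(i,x_{il})$ and $(l,x_{li})$ lie in $X$. The total absolute change is at most $\gamma/2$.

A consistent choice $x$ now earns $C+\gamma'-\gamma'(1-|x\cap X|)^2$, and an inconsistent choice earns at most $C-\gamma/2$. By Definition 1(b), $V^*(K^X)\le C+\gamma'$.

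*Step 3: factorization.* Take a $\delta$-accurate formulation of size $n$, with optimal value $\mathrm{LP}(K)$. Let $\mathbf 1_x$ be the incidence vector of the order set for $x$, and let $\pi_x$ be its optimal profit before fixed costs.

We claim that some $\xi_x\in\mathcal P$ has $z(\xi_x)\le\mathbf 1_x$ and $\pi(\xi_x)\ge\pi_x-\delta$. Otherwise the point $(\mathbf 1_x,\pi_x-\delta)$ is strictly separated from the polyhedron
$$\{(z',\pi'):z'\ge z(\xi),\ \pi'\le\pi(\xi)\text{ for some }\xi\in\mathcal P\}$$
by a functional $\lambda\pi'-K^\top z'$ with $\lambda\ge0$ and $K\ge0$. Since $\mathrm{LP}(0)$ is finite, we may increase $\lambda$ slightly and rescale to $\lambda=1$. Then $\mathrm{LP}(K)<V^*(K)-\delta$, contradicting (5).

The matrix $\mathcal M_{xX}=\gamma'(1-|x\cap X|)^2+2\delta$ therefore splits as
$$\begin{aligned}\mathcal M_{xX}={}&\big[C+\gamma'+\delta-\mathrm{LP}(K^X)\big]+\big[\pi(\xi_x)+\delta-\pi_x\big]+(K^X)^\top\big(\mathbf 1_x-z(\xi_x)\big)\\&+\big[\mathrm{LP}(K^X)-\pi(\xi_x)+(K^X)^\top z(\xi_x)\big].\end{aligned}$$
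By linear programming duality, the last bracket is the inner product of $n$ nonnegative multipliers depending on $X$ with the $n$ slacks of $\xi_x$. Hence $\mathcal M$ is a sum of $n+T+2$ nonnegative matrices of rank at most one.

*Step 4: each term is small.* Let $p=\lceil2^\nu\nu\ln q\rceil$. Give $(x,X)$ weight $1$ if $x\cap X=\emptyset$, weight $-p$ if $|x\cap X|=1$, and weight $0$ otherwise. The *score* of a matrix is the weighted sum of its entries over $x$, averaged over a uniformly random $X$.

We claim that the indicator of any rectangle $\mathcal A\times\mathcal B$ has score at most $\nu!\,p^\nu+1$. The sunflower lemma (Erdős and Rado 1960) states that any family of more than $\nu!(p-1)^\nu$ sets of size $\nu$ contains $p$ sets with a common kernel and pairwise disjoint remainders, called petals. So $\mathcal A$ splits into at most $q^\nu/p$ sunflowers and at most $\nu!\,p^\nu$ other sets.

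For a given $X$, the total weight of a sunflower is at most $p$. It is positive only if $X$ misses the kernel and meets no petal exactly once. The petals are disjoint and nonempty, so this event has probability at most $(1-2^{-\nu})^p\le q^{-\nu}$. The sunflowers together thus contribute at most 1, whatever $\mathcal B$ is, and the claim follows.

Now take $\delta=\gamma'2^{-\nu-2}/p$. The entries of $\mathcal M$, and so of each rank-one term, are at most $\gamma'\nu^2$. Each term is therefore $\gamma'\nu^2$ times the product of two vectors with entries in $[0,1]$. By bilinearity, its score is at most $\gamma'\nu^2(\nu!\,p^\nu+1)$.

The score of $\mathcal M$ is at least $q^\nu(2^{-\nu}\gamma'-2\delta p)=2^{-\nu-1}\gamma'q^\nu$. Consequently
$$n+T+2\ \ge\ \frac{q^\nu}{2^{\nu+1}\nu^2(\nu!\,p^\nu+1)}=q^{\nu-o(1)}.$$
Finally, $T=O_\nu(q^2)$ and $q^{\nu/\kappa}\le1/\delta=O_\nu(q^{\nu/\kappa+c'})$, where $c'$ does not depend on $\nu$. Fixing $\nu$ large and letting $q\to\infty$ proves (b). ∎
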